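# Variance Collapse and Self-Pruning in Coreset MCMC with Hot DoG

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian coresets approximate a posterior using a few reweighted observations. Hot DoG learns the weights within Coreset Markov chain Monte Carlo (Coreset MCMC) without a tuned learning rate, and it has been evaluated through the accuracy of posterior means. However, the rest of the learned posterior has not been characterized. In this work, we determine the long-run behaviour of Hot DoG when its second-moment parameter $\beta_2$ is close to one.

In conjugate exponential families we find a phase transition in the number of observations $N$. The posterior covariance is multiplied by $1-N/N_c$, for an explicit $N_c$ of order $(1-\beta_2)^{-1}$, and beyond $N_c$ it collapses by a factor set by the cap on the weights. The posterior mean remains accurate as long as $N\ll(1-\beta_2)^{-2}$.

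In general models with many exact coresets, Hot DoG selects the one that solves a linear program built from the skewness of the gradient noise, and discards redundant points. Letting $\beta_2$ increase slowly removes the error and retains the pruning.

## 1 Introduction

Markov chain Monte Carlo (MCMC) is costly on large data sets because each transition involves every observation. Bayesian coresets [Huggins et al., 2016] lower this cost by keeping $M\ll N$ weighted observations. Reweighting a small uniform subsample typically recovers the posterior exactly in exponential families [Naik et al., 2022], and gives bounded error much more generally [Campbell, 2024].

Coreset MCMC [Chen and Campbell, 2024] learns the weights while sampling. Hot DoG [Chen, Huggins and Campbell, 2025] supplies its step sizes by combining DoG [Ivgi et al., 2023] with the normalization of ADAM [Kingma and Ba, 2015]. That work leaves two questions open. First, its error metric is the squared z-score of the posterior mean. *Does Hot DoG also learn the posterior variance?* Second, its analysis requires the exact coreset to be unique, whereas there is often a whole polytope of them. *Which one does Hot DoG choose?*

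We answer both questions. Write $\delta=1-\beta_2$, and let $S$ be the subsample size.

1. In a $d$-dimensional conjugate exponential family, the learned covariance is approximately $1-N/N_c$ times the true one, where $N_c=Sd/(3\varsigma\delta)$ and $\varsigma$ is an explicit measure of skewness. For $\varsigma>0$ and $\delta^{-1}\ll N\ll\delta^{-2}$, the z-scores vanish while the variance collapses (Theorem 1).
2. In general models, the weights approach the solutions of a linear program over the exact coresets. Barring ties, the number of surviving points is at most the dimension spanned by the log-likelihoods (Theorem 2).
3. If $\delta$ decays slowly, the weights converge almost surely to this sparse exact coreset from every initialization (Corollary 3).

## 2 Background

### 2.1 Bayesian Coresets

Given log-likelihoods $\ell_1,\dots,\ell_N$ and a prior $\pi_0$, the posterior and the coreset posterior are
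$$\pi\propto\exp\Big(\sum_{i=1}^N\ell_i\Big)\pi_0,\qquad \pi_w\propto\exp\Big(\sum_{j=1}^Mw_j\ell_j\Big)\pi_0 .$$
We take $w\in\mathcal W=[0,B]^M$, so the weights are nonnegative with a cap $B$. The objective is $F(w)=\mathrm{KL}(\pi_w\|\pi)$ [Campbell and Beronov, 2019]. The exact coresets form the set $\mathcal W^\star=\{w\in\mathcal W:\pi_w=\pi\}$.

Let $\Sigma(w)$ and $\Sigma$ be the covariance matrices of $(\ell_1,\dots,\ell_M)$ under $\pi_w$ and $\pi$. For every $w^\star\in\mathcal W^\star$,
$$\nabla F(w)=\Sigma(w)(w-w^\star).\tag{1}$$

### 2.2 Coreset MCMC and Hot DoG

Iteration $t$ advances $K\ge2$ chains by one step of a $\pi_{w_t}$-invariant kernel $\kappa_{w_t}$, and draws a uniform subsample $\mathcal S_t\subseteq[N]$ of size $S$. It then evaluates $g_t=g(w_t,\theta_t,\mathcal S_t)$, where
$$g_j(w,\theta,\mathcal S)=\frac1{K-1}\sum_{k=1}^K\bar\ell_j(\theta_k)\Big(\sum_{i\le M}w_i\bar\ell_i(\theta_k)-\frac NS\sum_{i\in\mathcal S}\bar\ell_i(\theta_k)\Big)$$
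and $\bar\ell_i$ is $\ell_i$ centred across the chains. Hot DoG performs the coordinate-wise update
$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=(1-\delta_t)v_{t-1}+\delta_tg_t^2,$$
$$u_t=\frac{\hat m_t}{\sqrt{\epsilon+\hat v_t}},\qquad w_{t+1}=\operatorname{proj}_{\mathcal W}\big(w_t-t^{-1/2}D_t\odot u_t\big).\tag{2}$$
Hats denote bias correction. The vector $D_t$ is a moving average of the largest distance travelled by each weight, floored at $r>0$. The original method has $\delta_t\equiv\delta$. A constant $D_t$ gives ADAM with a $t^{-1/2}$ learning rate, which our results also cover.

## 3 The Bias of Normalized Gradients

The same gradient enters the numerator and the denominator of $u_t$, so large gradients are damped more than small ones. Skewed noise therefore produces a drift, even at an exact coreset.

To quantify the drift, let $\xi=g(w^\star,\theta,\mathcal S)$ with $\theta\sim\pi^{\otimes K}$. This does not depend on the choice of $w^\star\in\mathcal W^\star$. Define the *cost* of point $j$ by
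$$c_j=-\frac{\mathbb E\,\xi_j^3}{2(\epsilon+\mathbb E\,\xi_j^2)}.\tag{3}$$
We show below that, near $\mathcal W^\star$, Hot DoG behaves like preconditioned descent on $F(w)+\delta c^\top w$.

The existence of such a bias is known. Reddi et al. [2018] showed that ADAM can miss the optimum, and Dereich and Jentzen [2024] introduced the averaged vector field that we use. For strongly convex problems with bounded iterates, Dereich et al. [2025] bound the bias by $O(\delta/S)$, and they show that it is nonzero for asymmetric two-point noise. Li et al. [2025] and Zhang et al. [2026] derive finite-horizon diffusion limits near a smooth manifold of minimizers. The latter identify a third-moment drift of the kind in (3). Variants such as ADOPT [Taniguchi et al., 2024] remove the correlation by changing the update.

These results do not determine the coreset posterior. The objective is nonconvex, its condition number grows with $N$, and the limit generally lies on the boundary of $\mathcal W$. The growing condition number is what turns an $O(\delta)$ bias into an arbitrarily large relative error in the variance.

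Existing guarantees for Coreset MCMC [Chen and Campbell, 2024; Chen et al., 2025] assume a condition that forces $\Sigma\succ0$. This fails in the Gaussian location experiment of Chen et al. [2025], where $\operatorname{rank}\Sigma=21$ and $M\ge100$. Moreover, their Theorem 1 asserts convergence to $w^\star$ for fixed $\beta_2$. Its proof drops a cross term using unbiasedness of the subsample, although the preconditioner depends on that same subsample. Section 5 gives a counterexample.

## 4 The Limit of Hot DoG

Appendix A.2 states the assumptions formally, and Appendix A.3 contains the proofs.

### 4.1 Variance Collapse

We first consider a natural exponential family in $\mathbb R^d$ with a conjugate prior [Diaconis and Ylvisaker, 1979]:
$$\ell_i(\theta)=X_i^\top\theta-A(\theta),\qquad\pi_0(\theta)\propto\exp\big(X_0^\top\theta-A(\theta)\big).$$
The data have population mean $\bar\mu$, which lies inside the convex hull of the coreset points. We use $K=2$ chains that draw directly from $\pi_w$. The sizes $M$ and $S$ are fixed, the cap is $B=\bar B(N+1)$ for an arbitrary $\bar B>1$, and $r$ is proportional to the initial weights $N/M$ (Assumption 4).

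Choose coordinates in which $\nabla^2A=I$ at the parameter with mean $\bar\mu$. Let $U$ be a centred observation from the population, and set $U_j=X_j-\bar\mu$. Define
$$\psi(u)=\frac{2\,\mathbb E(u^\top U)^3+3\|u\|^2\,\mathbb E\big[\|U\|^2u^\top U\big]}{2\,\mathbb E(u^\top U)^2+\|u\|^2\,\mathbb E\|U\|^2},$$
$$\varsigma=-\min\Big\{\sum_{j\le M}q_j\psi(U_j):\ q\ge0,\ \sum_jq_j=1,\ \sum_jq_jU_j=0\Big\},\qquad\Lambda=\frac{3\varsigma N\delta}{Sd}.\tag{4}$$
Finally, let $y_t=(1+\sum_jw_{tj})/(N+1)$ be the relative total weight.

**Theorem 1 (Variance collapse).** *Suppose Assumption 4 holds, $\varsigma\neq0$, and $\delta_t\equiv\delta$. There is a constant $C$, and for every $\eta>0$ there is an $\eta_0>0$, such that the following holds whenever $\delta,\epsilon,1/N\le\eta_0$. Almost surely, for all large $t$,*
$$\|\mathbb E_{\pi_{w_t}}\theta-\mathbb E_\pi\theta\|\le C(\delta+1/N),$$
$$(1-\eta)\operatorname{Cov}_\pi\theta\preceq y_t\operatorname{Cov}_{\pi_{w_t}}\theta\preceq(1+\eta)\operatorname{Cov}_\pi\theta,$$
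$$\Big|\min\{y_t,\bar B\}-\frac1{\max\{1-\Lambda,\ 1/\bar B\}}\Big|\le\eta .$$

The theorem imposes no relation between $N$ and $\delta$. When $\varsigma>0$, we have $\Lambda=N/N_c$ with
$$N_c=\frac{Sd}{3\varsigma(1-\beta_2)}.$$
Below $N_c$, the variance ratio falls linearly in $N$ until it reaches about $1/\bar B$. Above $N_c$, it is at most about $1/\bar B$, however large $\bar B$ was chosen. The quantity $S/(1-\beta_2)$ is the number of observations drawn within the memory of $v_t$. That memory must therefore span many passes over the data for the variance to be accurate.

By contrast, the squared z-scores are $O(N\delta^2+1/N)$. They tend to zero throughout the range $\delta^{-1}\ll N\ll\delta^{-2}$, so they cannot detect the collapse.

If $\varsigma<0$, the variance is inflated instead. Section 5 shows that $\varsigma>0$ is typical when $\psi$ is nonlinear.

### 4.2 Selection and Pruning

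We now fix the data and allow a general model and Markov kernel. We assume that an exact coreset exists (Assumption 1), and that the kernels are geometrically ergodic and Lipschitz in $w$ (Assumption 2). The gradients may be unbounded and $\Sigma$ may be singular.

Let $\mathcal W^\dagger$ be the solution set of the linear program
$$c^\dagger=\min_{w\in\mathcal W^\star}c^\top w.\tag{5}$$
For exact pruning, we also assume that this program has no ties and that its solution is below the cap (Assumption 3). We allow $\delta_t=\delta_1t^{-a}$ with $0\le a<1/20$, and write $\delta_\infty=\lim_t\delta_t$.

**Theorem 2 (Selection and pruning).** *Suppose Assumptions 1 and 2 hold. There are $C,\delta_0>0$, independent of the schedule, such that the following hold almost surely whenever $\delta_\infty\le\delta_0$.*

*(a) For all large $t$, $\operatorname{dist}(w_t,\mathcal W^\dagger)\le C\delta_t$ and $F(w_t)\le C\delta_t^2$.*

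*(b) Under Assumption 3, $\mathcal W^\dagger$ is a single point $w^\dagger$. There is a deterministic set $J\supseteq\operatorname{supp}w^\dagger$ with $\Sigma_{JJ}$ invertible, and hence $|J|\le\operatorname{rank}\Sigma$, such that*
$$w_{tj}=O(t^{-3/10})\quad(j\notin J),\qquad\limsup_{t\to\infty}\Big\|\frac{w_{tJ}-w^\dagger_J}{\delta_t}+\Sigma_{JJ}^{-1}c_J\Big\|\le C\delta_\infty^{1/4}.$$

The discarded weights tend to zero even when $\beta_2$ is fixed. The point $w^\dagger$ and the set $J$ do not depend on the initialization, the kernel, $r$ or $\beta_1$.

### 4.3 Removing the Bias

Sending $\beta_2$ to one is a standard way to make ADAM consistent [e.g., Barakat and Bianchi, 2021]. If this is done slowly, the bias acts as a vanishing penalty that still selects a minimizer, as in the viscosity method [Attouch, 1996]. Taking $\delta_\infty=0$ in Theorem 2 gives the following.

**Corollary 3.** *Suppose Assumptions 1–3 hold and $0<a<1/20$. For every initialization and all $r,\epsilon>0$, almost surely $w_t\to w^\dagger$ and $\mathrm{KL}(\pi_{w_t}\|\pi)=O(t^{-2a})$. The limit is an exact coreset with at most $\operatorname{rank}\Sigma$ points.*

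Thus the method attains the size in Carathéodory's theorem with no pruning step and no knowledge of the rank.

## 5 Examples

**A well-specified model.** Let the observations have two independent unit exponential coordinates, modelled as exponentials with unknown rates. Then
$$\psi(u)=\frac{u_1^3+u_2^3}{\|u\|^2}+\frac32(u_1+u_2).$$
Suppose the coreset contains $(\frac12,1)$, $(1,\frac12)$ and $(\frac32,\frac32)$. Equal weights on these points give $\varsigma\ge1/6$, so $N_c\le4S/\delta$. At $S=100$ and $\beta_2=0.999$, this expression equals $4\times10^5$. If the coreset consists of only these three points, the exact coreset is unique, so the collapse does not rely on redundancy.

**Typical coresets.** Suppose $U$ has a density that is positive near zero, and $\psi$ is not linear. Since $\psi$ is odd and homogeneous of degree one, it is not additive. Hence there are arbitrarily small vectors with $u_1+u_2+u_3=0$ and $\sum_i\psi(u_i)<0$.

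If the $U_j$ include points close to these vectors, and to the vertices of a small simplex around zero, then $\varsigma>0$ by continuity. For i.i.d. data this has probability at least $1-Ce^{-M/C}$.

**Which points survive.** Take the one-dimensional Gaussian location model with posterior $\mathcal N(\mu,s^2)$, $K=2$ and $B>N$. Put $x_j=X_j-\mu$ and $E=N(\bar X_{\mathcal S}-\bar X)$. Then $\xi_j=-s^2Z^2(x_j-sZ'/\sqrt2)E$ for independent standard normals $Z,Z'$. If $\mathbb EE^3>0$, then up to a common positive factor,
$$c_j\propto x_j+(s^2-\epsilon')f(x_j),\qquad f(x)=\frac x{x^2+s^2/2+\epsilon'},\qquad\epsilon'=\frac\epsilon{3s^4\,\mathbb EE^2}.$$
Suppose $\epsilon'<s^2$ and $|\bar X-\mu|<2s$. Suppose also that the $x_j$ are distinct, take both signs, and exceed $2s$ in absolute value.

The term linear in $x_j$ contributes a constant on $\mathcal W^\star$. The function $f$ has the sign of $x$ and decreases on each side of $[-2s,2s]$. So every other point $(x_j,f(x_j))$ lies above the line through those with the largest negative $x_j$ and the largest $x_j$. The selected coreset therefore consists of the largest coreset point and the nearest one below the mean.

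**Failure of exact convergence.** Let $\Theta=\{0,1\}$ with a uniform prior, and let $\ell_i(\theta)=X_i\theta$ with $X=(1,1,4)$. Take $M=S=1$, $K=2$, $B=7$ and direct sampling. All five assumptions of Chen et al. [2025, Thm. 1] hold, with $w^\star=6$.

Here $\xi$ is $\frac12(\theta_1-\theta_2)^2$ times a uniform draw from $(3,3,-6)$, so $c>0$. By Theorem 2(b), $w_t$ eventually stays bounded away from $w^\star$ for every fixed $\beta_2$ close enough to one.

## 6 Conclusion

Skewed subsampling noise decides both the posterior and the coreset that Hot DoG learns. It can collapse the posterior variance while leaving the mean accurate, and it prunes redundant points according to a linear program. Slowly increasing $\beta_2$ keeps the second effect and removes the first.

Our results concern $t\to\infty$, and the thresholds $\eta_0,\delta_0$ are not explicit. They do not certify what happens at the numerical defaults or within a given iteration budget, and we have not optimized the rate in Corollary 3. Theorem 1 also needs the total weight to be free. The bound $\sum_jw_j\le N$, suggested in the analysis of Chen et al. [2025], forces $y_t\le1$ and rules out collapse in these families. Extending the variance formula beyond exponential families remains open.

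## A Analysis of Hot DoG

### A.1 Update Rule

We start the clock when the hot-start phase ends, from arbitrary $w_1\in\mathcal W$ and $\theta_0$. In (2), $m_0=v_0=0$ and
$$\hat m_t=\frac{m_t}{1-\beta_1^t},\qquad\hat v_t=\frac{v_t}{1-\prod_{s\le t}(1-\delta_s)}.$$
Throughout, $\epsilon>0$, $0\le\beta_1\le1-\delta_1<1$, and $\delta_t=\delta_1t^{-a}$ with $0\le a<1/20$.

We use only three properties of $D_t$: it is adapted, it lies in $[r,R]^M$ for a constant $R$, and its paths have finite total variation. The distance factor in Appendix C.1 of Chen et al. [2025] is a bias-corrected moving average of a bounded nondecreasing sequence. It has these properties with $R=\max\{r,B\}/(1-\beta_1)$.

For fixed $w$, let $(g^w_k)_{k\in\mathbb Z}$ be the gradients generated by $K$ independent stationary $\kappa_w$-chains and independent subsamples. The *mean field* is
$$h_\delta(w)=\mathbb E\left[\frac{(1-\beta_1)\sum_{k\ge0}\beta_1^kg^w_{-k}}{\big(\epsilon+\delta\sum_{k\ge0}(1-\delta)^k(g^w_{-k})^2\big)^{1/2}}\right].\tag{6}$$

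We say that $\Phi$ *descends at $w$ towards* $z\in\mathcal W$ if $h_\delta(w)=P\nabla\Phi(w)+e$ for a diagonal matrix $P\succeq pI\succ0$, and
$$p\sigma\ge3\sqrt{R/r}\,\|e\|,\qquad\text{where }\ \sigma=\frac{\nabla\Phi(w)^\top(w-z)}{\|w-z\|}.\tag{7}$$
Lemma 6 shows that if $\Phi$ descends whenever it exceeds some level, then its upper limit along the iterates is at most that level.

The constant $C$ may change from line to line, and $\asymp$ denotes equality up to such constants.

### A.2 Assumptions

**Assumption 1 (Exact coreset).** Every $\pi_w$ with $w\in\mathcal W$ is proper, and $\mathcal W^\star\neq\emptyset$.

**Assumption 2 (Kernels).** There are a function $V\ge\max\{1,|\ell_1|,\dots,|\ell_N|\}$ and constants $\chi,\chi_q<1$ and $C,C_q<\infty$ such that, for all $w,w'\in\mathcal W$, all $\theta$, and all $k,q\ge1$,
$$\kappa_wV^q\le\chi_qV^q+C_q,\qquad\|\kappa_w^k(\theta,\cdot)-\pi_w\|_{\rm TV}\le C\chi^kV(\theta),$$
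$$\|\kappa_w(\theta,\cdot)-\kappa_{w'}(\theta,\cdot)\|_{\rm TV}\le CV(\theta)\|w-w'\|.$$

Conditions of this type are standard in adaptive MCMC [Andrieu and Moulines, 2006]. They bound every moment of $V$ under $\pi_w$, uniformly in $w$. Differentiating under the integral then shows that $F$ and the stationary moments of $g$ are smooth on $\mathcal W$. For direct sampling, the assumption holds whenever all moments of the $\ell_i$ are bounded uniformly in $w$.

**Assumption 3 (No ties).** We have $c^\top\alpha\ne0$ for every nonzero $\alpha\in\ker\Sigma$ of minimal support. All points of $\mathcal W^\dagger$ have coordinates below $B$.

Suppose the $\mathbb E\xi_j^2$ are distinct and the $\mathbb E\xi_j^3$ are nonzero. Then the first condition holds for all but finitely many $\epsilon$. Indeed, there are finitely many such $\alpha$ up to scale, and each $c^\top\alpha$ is a rational function of $\epsilon$ that has a pole.

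**Assumption 4 (Exponential family).**

- The function $A$ is the log-partition function of a regular minimal exponential family on $\Theta\subseteq\mathbb R^d$, and $X_0,\dots,X_M\in\nabla A(\Theta)$.
- The data form a fixed sequence whose empirical moments converge to those of a law with finite moments, mean $\bar\mu$ and nonsingular covariance. This holds almost surely for i.i.d. draws from that law.
- The mean $\bar\mu$ is interior to $\operatorname{conv}(X_1,\dots,X_M)$ and differs from each of these points.
- We have $K=2$, $\kappa_w(\theta,\cdot)=\pi_w$ and $B=\bar B(N+1)$.
- The quantities $M,S,\beta_1,\bar B$ and an upper bound on $R/r$ are fixed.

For large $N$, this implies Assumptions 1 and 2. The constants in Theorem 1 depend only on the objects fixed here.

### A.3 Convergence Proofs

**Proof of Theorem 1.** Put $n=N+1$ and $\lambda=\delta+1/n$. In this proof, $o(\cdot)$ refers to $\max\{\delta,\epsilon,1/N\}\to0$, uniformly in the weights under consideration. Define
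$$\nu=1+\sum_jw_j,\qquad y=\frac\nu n,\qquad\mu_w=\frac{X_0+\sum_jw_jX_j}\nu,\qquad\mu=\frac1n\sum_{i=0}^NX_i,\qquad b=\mu_w-\mu.$$
Then $y\le C$, the diameter of $\mathcal W$ is at most $Cn$, and $\mu_w$ ranges over a compact subset of the open convex set $\nabla A(\Theta)$.

*Preliminaries.* Let $\hat\theta=(\nabla A)^{-1}(\mu_w)$ and $H=\nabla^2A(\hat\theta)$, and set
$$T=\sqrt\nu(\theta-\hat\theta),\qquad Q=\nu\big[A(\theta)-A(\hat\theta)-\mu_w^\top(\theta-\hat\theta)\big].$$
Under $\pi_w$, the density of $T$ is proportional to $e^{-Q}$. Convexity gives $Q\ge\|T\|/C-C$. For large $\nu$ and $\|T\|\le\nu^{1/8}$, Taylor's theorem gives
$$Q=\tfrac12T^\top HT+\tfrac16\nu^{-1/2}\nabla^3A(\hat\theta)[T,T,T]+O(\|T\|^4/\nu).$$
By Laplace's method, each mixed moment of $(T,Q)$ is therefore continuous in $(\nu,\mu_w)$ and has the uniform expansion
$$a_0(\mu_w)+a_1(\mu_w)\nu^{-1/2}+O(1/\nu).\tag{8}$$
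The coefficients are continuous, and $a_0$ is the corresponding moment of $(Z,\frac12Z^\top HZ)$ with $Z\sim\mathcal N(0,H^{-1})$.

Let $\Delta$ denote the difference between the two chains. The matrix $\operatorname{Cov}((T,Q))$ and the quadratic form $(x,x_0)\mapsto\mathbb E[\|\Delta T\|^2(x^\top\Delta T+x_0\Delta Q)^2]$ are positive definite, because $Q$ is strictly convex in $T$. This remains true at $\nu=\infty$. By compactness, both are uniformly positive definite.

Up to a constant, $\log(\pi_w/\pi)=n\nu^{-1/2}b^\top T-(1-1/y)Q$. With $Y=\frac Nn(\bar X_{\mathcal S}-\bar X)$, it follows that
$$yg_j=\tfrac12\Big[(X_j-\mu_w)^\top\Delta T-\frac{\Delta Q}{\sqrt\nu}\Big]\Big[(b-Y)^\top\Delta T+(1-y)\frac{\Delta Q}{\sqrt\nu}\Big].\tag{9}$$
The vector $Y$ is centred, independent of the chains, and has bounded moments and covariance at least $I/C$. Bounding the second moment of (9) below by its conditional variance given the chains, we get
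$$\|yg_j\|_{L^8}\asymp\|yg_j\|_{L^2}\asymp\|X_j-\mu_w\|+\nu^{-1/2}.$$
We can thus apply the i.i.d. case of Lemma 5 to $g_j/\|g_j\|_{L^2}$. With $p_j=(y^2\epsilon+\mathbb E(yg_j)^2)^{-1/2}\ge1/C$, this gives
$$h_{\delta,j}=p_j\,y\,\partial_jF-\frac\delta2p_j^3\operatorname{Cov}\big(yg_j,(yg_j)^2\big)+O\Big(\delta\frac{|y\partial_jF|}{\|yg_j\|_{L^2}}+\delta^{3/2}\Big).\tag{10}$$
In particular, $h_{\delta,j}=p_jy\,\partial_jF+O(\delta)$ on all of $\mathcal W$.

We now apply Lemma 6 three times. Its side conditions hold each time because $N$ and $\delta$ do not vary with $t$, and $\nabla\Phi^\top(w-z)$ is bounded away from zero above the stated level.

*Step 1: the coreset posterior concentrates.* By (1) and the preliminaries,
$$\nabla F^\top(w-w^\star)=\operatorname{Var}_{\pi_w}\log(\pi_w/\pi)\asymp n\|b\|^2/y+(1-1/y)^2.$$
Let $F_0=\frac n2\|b\|^2+1/y-1+\log y$. Direct differentiation shows that the last expression equals $\nabla F_0^\top(w-w^\star)$. Integrating along the segment from $w^\star$ to $w$ gives $F\asymp F_0$.

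Since $\log y\le y-1$, we also have $y\nabla F^\top(w-w^\star)\ge F/C$. Taking $z=w^\star$ and $p=y/C$ gives $p\sigma\ge F/(Cn)$, while $\|e\|\le C\delta$. Thus $F$ descends whenever $F\ge Cn\delta$. By Lemma 6, eventually $F_0\le Cn\delta$, and so
$$\|b\|^2\le C\delta,\qquad1/\nu\le C\lambda.\tag{11}$$

*Step 2: the mean is accurate.* On the region (11), the expansion (8) gives
$$\operatorname{Cov}T=I+o(1),\qquad\operatorname{Var}Q=\tfrac d2+o(1),\qquad\operatorname{Cov}(T,Q)=\nu^{-1/2}(\alpha+o(1)),$$
for a fixed vector $\alpha$. Also $X_j-\mu_w=U_j+o(1)$ with $U_j\ne0$, so $p_j\asymp1$. Put $\omega=1/\nu-1/n=O(\lambda)$. Taking expectations in (9) yields
$$y\,\partial_jF=U_j^\top(b+\omega\alpha)-\tfrac d2\omega+o(\|b\|+\lambda).\tag{12}$$

Let $\Psi=\frac n2\|b\|^2$, so that $y\,\partial_j\Psi=(X_j-\mu_w)^\top b$. Then $h_{\delta,j}=p_jy\,\partial_j\Psi+O(\lambda)+o(\|b\|)$.

Since $\bar\mu$ is interior to the convex hull, there is a fixed $\iota>0$ and a probability vector $q$ with $\sum_jq_jX_j=\mu_w-\iota b/\|b\|$. For $z=Nq$,
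$$y\nabla\Psi^\top(w-z)=b^\top(\mu_w-X_0)+N\iota\|b\|\ge n\|b\|/C.$$
Thus $p\sigma\ge\|b\|/C$, and $\Psi$ descends whenever $\|b\|\ge C\lambda$. By Lemma 6, eventually
$$\|b\|\le C\lambda.\tag{13}$$
By (8), $\mathbb E_{\pi_w}\theta=\hat\theta+O(1/\nu)$ and $\operatorname{Cov}_{\pi_w}\theta=(I+o(1))/\nu$. The same formulas hold at $w^\star$. This proves the first two claims.

*Step 3: the total weight.* On the region given by (11) and (13), the moments of (9) converge to those of $-(U_j^\top Z)(Z^\top\bar U)$. Here $Z\sim\mathcal N(0,I)$, and $\bar U$ is an independent average of $S$ independent copies of $U$. For fixed vectors $u$ and $x$,
$$\mathbb E(u^\top Z)^2(x^\top Z)^2=\|u\|^2\|x\|^2+2(u^\top x)^2,$$
$$\mathbb E(u^\top Z)^3(x^\top Z)^3=9\|u\|^2\|x\|^2u^\top x+6(u^\top x)^3.$$
The second and third moments of $\bar U$ are those of $U$ divided by $S$ and $S^2$. Hence (10) becomes
$$h_{\delta,j}=p_j(y\,\partial_jF+\delta\tilde c_j)+o(\lambda),\qquad\tilde c_j=\frac{3\psi(U_j)}{2S}.$$

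Now define
$$\Phi(w)=\frac\nu2\|b+\omega\alpha\|^2+\frac d2(y-\log y)+\delta\tilde c^\top w.$$
This function is convex, because $\nu$ and $\nu(b+\omega\alpha)$ are affine in $w$. Its partial derivatives are
$$\partial_j\Phi=(X_j-\mu-\alpha/n)^\top(b+\omega\alpha)-\tfrac12\|b+\omega\alpha\|^2-\tfrac d2\omega+\delta\tilde c_j.$$
Comparing with (12) gives $h_{\delta,j}=p_j\partial_j\Phi+o(\lambda)$. By convexity, the slope towards any fixed $z\in\mathcal W$ with $\Phi(z)<\Phi(w)$ is at least $(\Phi(w)-\Phi(z))/(Cn)$. By Lemma 6, eventually
$$\Phi(w_t)\le\Phi(z)+o(n\lambda).\tag{14}$$

Let $G(y)=(1-\Lambda)y-\log y$. Its minimizer on $(0,\bar B]$ is $y^\circ=1/\max\{1-\Lambda,1/\bar B\}$, which satisfies $1/(ny^\circ)\le C\lambda$. We bound both sides of (14) in terms of $G$.

For the left side, duality in (4) gives a fixed vector $x$ with $\tilde c_j\ge-3\varsigma/(2S)+x^\top U_j$ for all $j$. Since $\sum_jw_{tj}U_j=o(n)$, we get $\Phi(w_t)\ge\frac d2G(y_t)-o(n\lambda)$.

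For the right side, take an optimal $q$ in (4). Because $\bar\mu$ is interior, we can perturb $q$ by $o(1)$ so that $z=(ny^\circ-1)q\in\mathcal W$ has $\mu_z=\mu$. Then $\Phi(z)\le\frac d2G(y^\circ)+o(n\lambda)$.

Put $\tilde y=\min\{y_t,\bar B\}$. If $y_t>\bar B$, then either $\tilde y=y^\circ$ or $G$ is increasing on $[\bar B,\infty)$. Also $n\lambda\le C(1+|\Lambda|)$, because $\varsigma\neq0$. In all cases,
$$G(\tilde y)\le G(y^\circ)+o(1+|\Lambda|).$$
It remains to deduce that $\tilde y-y^\circ=o(1)$. By passing to subsequences of parameter values, it suffices to treat three cases.

- If $\Lambda$ is bounded, use $G''\ge\bar B^{-2}$ on $(0,\bar B]$.
- If $\Lambda\to\infty$, then $y^\circ=\bar B$ and $G(\tilde y)-G(\bar B)\ge(\Lambda-1)(\bar B-\tilde y)$.
- If $\Lambda\to-\infty$, then $y^\circ\to0$, $G(y^\circ)=o(|\Lambda|)$, and $G(\tilde y)\ge|\Lambda|\tilde y-\log\bar B$.

This proves the third claim. ∎

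**Proof of Theorem 2.** Let $\rho(w)^2=(w-w^\star)^\top\Sigma(w-w^\star)$, so that $\mathcal W^\star=\{w\in\mathcal W:\rho(w)=0\}$. The measures $\pi_w$ are mutually absolutely continuous, so the matrices $\Sigma(w)$ share a null space. By compactness, $\Sigma(w)\asymp\Sigma$. Equation (1) and integration along segments give
$$F(w)\asymp\nabla F(w)^\top(w-w^\star)\asymp\rho(w)^2\qquad\text{for every }w^\star\in\mathcal W^\star.\tag{15}$$

Hoffman's [1952] theorem bounds the distance to a nonempty polyhedron by a constant times the violation of its defining inequalities. For $w\in\mathcal W$, it gives
$$\operatorname{dist}(w,\mathcal W^\star)\asymp\rho,\qquad c^\top w-c^\dagger\ge-C\rho,\qquad\operatorname{dist}(w,\mathcal W^\dagger)\le C\big(\rho+(c^\top w-c^\dagger)_+\big).\tag{16}$$

We next expand the mean field. Let $w^\star$ be the exact coreset nearest to $w$. Split the stationary gradient as $g^w_k=\bar g_k+\xi_k$, where $\xi_k=g(w^\star,\theta_k,\mathcal S_k)$. Then $\|\bar g_k\|_{L^8}\le C\rho$. Also, $\xi_k$ has mean zero given the chains and all other subsamples. Assumption 2 and Cauchy–Schwarz bound the lag-$k$ autocovariance of the squared gradients by $C\chi^{k/2}$.

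Lemma 5 therefore applies to each coordinate. The moments in its second term differ by $O(\rho)$ from their values at $w^\star$. Hence
$$h_\delta(w)=P(w)\big(\nabla F(w)+\delta c\big)+e,\qquad\|e\|\le C\sqrt\delta\,(\rho+\delta),\tag{17}$$
where $P(w)$ is diagonal with entries $(\epsilon+\mathbb E(g_j^w)^2)^{-1/2}\asymp1$.

*Part (a).* Let $\Phi_t(w)=F(w)+\delta_t(c^\top w-c^\dagger)$, and write $\delta=\delta_t$. Suppose $\Phi_t(w)\ge\phi\delta^2$. We choose a large constant $C_1$, and then a large $\phi$.

If $\rho\ge C_1\delta$, let $z$ be the nearest point of $\mathcal W^\star$. By (15) and (16), $\sigma\ge\rho/C-\delta\|c\|\ge\rho/(2C)$, whereas $\|e\|\le C\sqrt\delta\rho$.

If $\rho<C_1\delta$, then $c^\top w-c^\dagger\ge(\phi-CC_1^2)\delta\ge C_1\delta>\rho$. Let $z$ be the nearest point of $\mathcal W^\dagger$. Then $\|w-z\|\asymp c^\top(w-z)$ by (16), and $\nabla F^\top(w-z)\ge0$ by (15). So $\sigma\ge\delta/C$, whereas $\|e\|\le C\delta^{3/2}$.

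In both cases $\|w-z\|\ge\delta/C$, and $\Phi_t$ descends once $\delta$ is small. By Lemma 6, eventually $\Phi_t(w_t)\le C\delta_t^2$.

Since $\Phi_t\ge\rho^2/C-C\delta_t\rho$, we obtain $\rho(w_t)\le C\delta_t$. Since $F\ge0$, we also obtain $c^\top w_t-c^\dagger\le C\delta_t$. Equations (15) and (16) now give (a).

*Part (b).* Every edge of the polytope $\mathcal W^\star$ is parallel to a vector of minimal support in $\ker\Sigma$. By Assumption 3, $c^\top w$ is nonconstant on each edge, so its minimizer $w^\dagger$ is unique.

Consider $\Gamma(\zeta)=\frac12\zeta^\top\Sigma\zeta+c^\top\zeta$ on the cone $\{\zeta:\zeta_j\ge0\text{ whenever }w_j^\dagger=0\}$. By (16), $c^\top\zeta\ge-C(\zeta^\top\Sigma\zeta)^{1/2}$ on this cone. A quadratic that is bounded below on a polyhedron attains its minimum [Frank and Wolfe, 1956], so $\Gamma$ has a minimizer $\zeta^\circ$.

Let $\gamma=\Sigma\zeta^\circ+c$ and $J=\{j:\gamma_j=0\}$. The optimality conditions say that $\gamma\ge0$ and that $J$ contains the supports of $w^\dagger$ and $\zeta^\circ$. Any $\alpha\in\ker\Sigma$ supported in $J$ has $c^\top\alpha=\gamma^\top\alpha=0$. Assumption 3 therefore makes $\Sigma_{JJ}$ invertible, and $\zeta_J^\circ=-\Sigma_{JJ}^{-1}c_J$.

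By (a), $\zeta_t=(w_t-w^\dagger)/\delta_t$ is eventually bounded by $C$. Taylor expansion gives
$$\Phi_t(w_t)=\delta_t^2\big(\Gamma(\zeta_t)+O(\delta_t)\big),\qquad\nabla\Phi_t(w_t)=\delta_t\big(\nabla\Gamma(\zeta_t)+O(\delta_t)\big).$$
Fix $\eta>C_2\sqrt{\delta_\infty}$ with $C_2$ large, and let $z=w^\dagger+\delta_t\zeta^\circ\in\mathcal W$. Suppose $t$ is large and $\Phi_t(w_t)\ge(\Gamma(\zeta^\circ)+2\eta)\delta_t^2$. Then $\Gamma(\zeta_t)\ge\Gamma(\zeta^\circ)+\eta$, so $\|w_t-z\|\ge\eta\delta_t/C$.

Convexity of $\Gamma$ gives $\sigma\ge\delta_t(\eta/C-C\delta_t)$, whereas $\|e\|\le C\delta_t^{3/2}$. So $\Phi_t$ descends, and Lemma 6 yields
$$\limsup_t\,\big(\Gamma(\zeta_t)-\Gamma(\zeta^\circ)\big)\le C\sqrt{\delta_\infty}.$$

We have the identity $\Gamma(\zeta)-\Gamma(\zeta^\circ)=\frac12(\zeta-\zeta^\circ)^\top\Sigma(\zeta-\zeta^\circ)+\gamma^\top\zeta$. Its second term controls the coordinates outside $J$, and its first term then controls those in $J$. Hence $\limsup_t\|\zeta_t-\zeta^\circ\|\le C\delta_\infty^{1/4}$.

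Finally, let $j\notin J$, so that $\gamma_j>0$. For $\delta_0$ small, (17) now gives $h_{\delta_t,j}(w_t)\ge\delta_t/C$ for all large $t$. In the notation of Lemma 4, each late block either lowers $w_{tj}$ by at least $\tau\delta_t/C$, or leaves it at $O(t^{-3/10})$.

The sum of $\tau\delta_t$ over blocks diverges, so the second alternative occurs arbitrarily late. Since $\tau\delta_t\gg t^{-3/10}$, it then occurs in every subsequent block. Lemma 4 gives the same bound within blocks. ∎

### A.4 Useful Lemmas

We use the block averaging technique of stochastic approximation [Kushner and Yin, 2003]. Partition time into consecutive blocks, where a block starting at $t$ has length $L=\lceil t^{3/10}\rceil$. Write $\tau=\sum_{s=t}^{t+L-1}s^{-1/2}\asymp t^{-1/5}$.

**Lemma 4 (Averaging).** *Under Assumption 2, almost surely, uniformly over blocks and $0\le l\le L$,*
$$w_{t+l}=\operatorname{proj}_{\mathcal W}\Big(w_t-\sum_{s=t}^{t+l-1}s^{-1/2}D_s\odot h_{\delta_t}(w_t)\Big)+O(\tau t^{-1/10}).$$
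*In particular, $w_{t+l}-w_t=O(\tau)$.*

*Proof.* Cauchy–Schwarz and $\beta_1\le1-\delta_1$ give $m_s^2\le v_s/\delta_s$. Thus $\|u_s\|\le Cs^{a/2}$, and the weights move by at most $Ct^{a/2-1/5}$ within a block.

The drift condition bounds every moment of $V(\theta_{sk})$ uniformly in $s$. By Borel–Cantelli, $\max_{s\le2t,\,k}V(\theta_{sk})=t^{o(1)}$ almost surely. The drift condition then gives the same bound for conditional moments of $V$.

Let $L_0=\lceil t^{1/20}\rceil$, and let $\mathcal F_s$ be the history through iteration $s$. For $t+2L_0\le s<t+L$, we pass from $\mathbb E[u_s\mid\mathcal F_{s-2L_0}]$ to $h_{\delta_t}(w_t)$ in four steps.

1. Remove the bias corrections, and discard gradients older than $L_0$ steps from both $u_s$ and (6). The error is smaller than any power of $t$, because $L_0\delta_{2t}\ge t^{1/20-a}/C$.
2. Replace each remaining $\delta_{s'}$ by $\delta_t$. The coefficients in $v_s$ change by factors $1+O(L_0L/t)$, so the error is $O(t^{a/2}L_0L/t)$.
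3. Replace $w_{s'}$ by $w_t$ in the first argument of $g$. The truncated update is $Ct^{a/2}$-Lipschitz in the gradients, and $g$ is Lipschitz in $w$ with constant $C\max_kV(\theta_k)^2$. The error is $t^{a-1/5+o(1)}$.
4. Replace the last $L_0$ states by stationary $\kappa_{w_t}$-chains. By Assumption 2, freezing the kernel for $2L_0$ steps costs $L_0t^{a/2-1/5+o(1)}$ in total variation. Forgetting the initial state costs $\chi^{L_0}t^{o(1)}$. Since the update is bounded by $Ct^{a/2}$, the error is $t^{a-3/20+o(1)}$.

Because $a<1/20$, each error is $O(t^{-1/10})$.

Next, split the terms $u_s-\mathbb E[u_s\mid\mathcal F_{s-2L_0}]$ into residue classes modulo $2L_0$. Each class is a martingale difference sequence. By Azuma's inequality and Borel–Cantelli, all partial sums within a block are almost surely $O(t^{a/2}\sqrt{L_0L\log t})=O(Lt^{-1/10})$. The first $2L_0$ steps contribute $O(L_0t^{a/2})$, which is smaller. Therefore
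$$\max_{l\le L}\Big\|\sum_{s=t}^{t+l-1}\big(u_s-h_{\delta_t}(w_t)\big)\Big\|=O(Lt^{-1/10}).$$
Since $D_s$ has finite variation, summation by parts bounds the same sums weighted by $s^{-1/2}D_s$ by $O(\tau t^{-1/10})$.

In a late block, each coordinate can reach at most one endpoint of $[0,B]$. Repeated projection at zero, with partial sums $S_l$ of the increments, produces $\max\{x_0+S_l,\max_{i\le l}(S_l-S_i)\}$. This is 2-Lipschitz in the partial sums, and the endpoint $B$ is symmetric. For increments of constant sign, repeated projection equals a single projection. This proves the first claim. The second follows because $h_\delta$ is bounded uniformly in $w$ and $\delta$. ∎

**Lemma 5 (Mean field expansion).** *Let $(\bar g_k,\xi_k)_{k\in\mathbb Z}$ be a stationary sequence of real pairs, and let $g_k=\bar g_k+\xi_k$. Suppose $\mathbb E[\xi_k\mid g_i,\,i\ne k]=0$, and suppose $\|\bar g_0\|_{L^8}$, $\|\xi_0\|_{L^8}$ and $\sum_k|\operatorname{Cov}(g_0^2,g_k^2)|$ are at most $C_0$. With $p=(\epsilon+\mathbb Eg_0^2)^{-1/2}$, the expectation (6) equals*
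$$p\,\mathbb Eg_0-\frac\delta2p^3\,\mathbb E[\xi_0g_0^2]+O\big(\sqrt{\delta\operatorname{Var}\bar g_0}+\delta|\mathbb Eg_0|+\delta^{3/2}\big).$$
*The constant depends only on $C_0$, $\beta_1$ and $\epsilon$. If the $g_k$ are i.i.d., $\mathbb Eg_0^2=1$ and $\bar g_k=\mathbb Eg_0$, it does not depend on $\epsilon$.*

*Proof.* Let $f(x)=(\epsilon+x)^{-1/2}$ and $v=\delta\sum_k(1-\delta)^kg_{-k}^2$. Then $\mathbb Ev=\mathbb Eg_0^2$ and $\operatorname{Var}v\le C\delta$. Since $f'$ and $f''$ are bounded, $\mathbb Ef(v)=p+O(\delta)$ and
$$\mathbb E[\bar g_{-k}f(v)]=p\,\mathbb Eg_0+O\big(\delta|\mathbb Eg_0|+\sqrt{\delta\operatorname{Var}\bar g_0}\big).$$

Let $v^{(k)}$ be $v$ with its $k$th term removed, so that $\mathbb E[\xi_{-k}f(v^{(k)})]=0$. By the mean value theorem,
$$f(v)-f(v^{(k)})=\delta(1-\delta)^kg_{-k}^2\Big(-\tfrac12p^3+O\big(|v-\mathbb Ev|+\delta g_{-k}^2\big)\Big).$$
Cauchy–Schwarz then gives
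$$\mathbb E[\xi_{-k}f(v)]=-\tfrac\delta2(1-\delta)^kp^3\,\mathbb E[\xi_0g_0^2]+O(\delta^{3/2}).$$
The expansion follows by summing with weights $(1-\beta_1)\beta_1^k$, since $(1-\beta_1)\sum_k\beta_1^k(1-\delta)^k=1+O(\delta)$.

In the i.i.d. case, the lower-tail Bernstein inequality for nonnegative summands gives $\mathbb P(v\le1/2)\le e^{-1/(C\delta)}$. Modify $f$ on $[0,1/2)$ so that it and its first two derivatives are bounded uniformly in $\epsilon$. The original ratio in (6) is at most $\delta^{-1/2}$ in absolute value, and the modified one is bounded in $L^2$. The modification therefore changes the expectation by $O(\delta^{3/2})$, and the argument above applies to the modified function. ∎

**Lemma 6 (Descent).** *Suppose Assumption 2 holds. Let $\Phi_t=\Phi^0+\delta_t\Phi^1$ with $\Phi^0,\Phi^1\in C^2(\mathcal W)$, and let $\phi\in\mathbb R$. Fix a path on which Lemma 4 holds. Suppose that, for all large $t$ with $\Phi_t(w_t)\ge\phi\delta_t^2$, the function $\Phi_t$ descends at $w_t$ towards some $z$, with*
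$$1/C'\le p\le C',\qquad\sigma\ge\delta_t/C',\qquad\|w_t-z\|\ge\delta_t/C',$$
*where $C'$ does not depend on $t$. Then $\limsup_t\Phi_t(w_t)/\delta_t^2\le\phi$.*

*Proof.* Consider a late block starting at $w=w_t$ with $\Phi_t(w)\ge\phi\delta_t^2$. Let $\Omega=\operatorname{diag}(\sum_ss^{-1/2}D_s)P$, where the sum runs over the block, and let
$$w^+=\operatorname{proj}_{\mathcal W}\big(w-\Omega(\nabla\Phi_t+P^{-1}e)\big).$$
Since $\Omega$ is diagonal and $\mathcal W$ is a box, $w^+$ minimizes
$$(\nabla\Phi_t+P^{-1}e)^\top(x-w)+\tfrac12(x-w)^\top\Omega^{-1}(x-w)$$
over $x\in\mathcal W$. Applying Young's inequality to the two terms involving $e$ gives, for every $x\in\mathcal W$,
$$\nabla\Phi_t^\top(w^+-w)\le\nabla\Phi_t^\top(x-w)+\frac{\|x-w\|^2}{\tau rp}+\frac{\tau R\|e\|^2}p.$$

Choose $x$ on the segment from $w$ to $z$, at distance $\tau rp\sigma/2$ from $w$. This is possible because $\tau=o(\delta_t)$. By (7),
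$$\nabla\Phi_t^\top(w^+-w)\le-\big(\tfrac14-\tfrac19\big)\tau rp\sigma^2\le-\tau\delta_t^2/C.$$

Three errors remain. The Taylor remainder is $O(\tau^2)$, the error in Lemma 4 is $O(\tau t^{-1/10})$, and the change in $\delta_t$ is $O(L/t)$. All three are $o(\tau\delta_t^2)$. Hence, for any fixed $\phi'>\phi$, the quantity $\Phi_t(w_t)-\phi'\delta_t^2$ decreases by at least $\tau\delta_t^2/C$ over such a block.

This quantity is bounded, and the sum of $\tau\delta_t^2$ over blocks diverges. So there are arbitrarily late blocks that start with $\Phi_t(w_t)<\phi\delta_t^2$. At the end of such a block the quantity is still negative, because $\Phi_t(w_t)$ changes by only $O(\tau)=o(\delta_t^2)$. It therefore stays negative at all later block endpoints. Motion within blocks adds $o(\delta_t^2)$, and letting $\phi'\downarrow\phi$ completes the proof. ∎
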